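# THE AVERAGE TANGENT PROCESS OF DIFFUSION MODELS UNDER THE MANIFOLD HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tangent process measures how a diffusion sampler amplifies a perturbation. It underlies the unified analysis of the samplers with stochasticity $\eta\in[0,1]$, which interpolate between the probability flow ODE ($\eta=0$) and the reverse SDE ($\eta=1$). For compactly supported data, its uniform bound is exponential in $1/\sigma_\delta^2$, where $\sigma_\delta$ is the final noise level. In this work, we study its expected norm. We prove that in every dimension $d\ge2$ and for every $\eta<1$, the worst-case growth is polynomial in $1/\sigma_\delta$, with exponent exactly $(1+\eta^2)(d-1)$. For the reverse SDE, we prove that the exponent is at most $d-1$. Hence, the worst-case sensitivity increases with stochasticity, and its exponent drops by at least one half at $\eta=1$. The lower bound comes from a self-similar atomic distribution whose exact sampler repeatedly folds a line. The drop comes from a supermartingale of the reverse SDE.

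## 1 INTRODUCTION

A diffusion model adds noise to data through a forward process and generates samples through a reverse process (Song et al., 2020; Karras et al., 2022). The reverse process is not unique. A parameter $\eta\in[0,1]$ sets the amount of fresh noise, and the two endpoints are the probability flow ODE (PFODE) and the reverse SDE. With an accurate score, all these samplers have the same marginals, but they respond differently to perturbations.

This response is described by the tangent process, the derivative of the sample with respect to its starting point. De Bortoli (2022) uses it to analyze the reverse SDE under the manifold hypothesis. *The Convergence of Variance Exploding Diffusion Models under the Manifold Hypothesis* (Anonymous) extends this method to Variance Exploding (VE) models and to all $\eta\in[0,1]$. Its key Lemma 2 bounds the tangent process uniformly over starting points. For data of radius $R$, the leading factor is $\exp(O(R^2/\sigma_\delta^2))$ and is the same for every $\eta$.

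A uniform bound is governed by the most unstable starting point. The expected norm instead measures the average amplification of a small perturbation. It also controls the average length of a latent interpolation, a quantity close to the path length used to evaluate generators (Karras et al., 2019). This leads to the following question:

*How large can the tangent process be on average, and how does the answer change between the PFODE and the reverse SDE?*

One might expect the intermediate samplers to behave between the two endpoints. We show that each of them can be much more sensitive than both. Assuming only compact support, we obtain the following results:

1. For every $\eta\in[0,1]$, the expected norm is $O(\sigma_\delta^{-(1+\eta^2)(d-1)})$. No higher moment admits a polynomial bound.
2. For the reverse SDE, the bound improves from $\sigma_\delta^{-2(d-1)}$ to $\sigma_\delta^{-(d-1)}$.
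3. For every $\eta<1$ and $d\ge2$, the exponent $(1+\eta^2)(d-1)$ is sharp. This is our main result, and it shows that the worst-case exponent is discontinuous at the reverse SDE.

## 2 RELATED WORK

**Uniform bounds on the tangent process.** De Bortoli (2022) and Anonymous are the closest works. Both obtain polynomial bounds under the additional assumption $\|\nabla^2\log q_s\|=O(\sigma_s^{-2})$, which already fails for two atoms. The PFODE is the heat flow of Kim and Milman (2012). Its Lipschitz constant is studied under convexity or perturbative assumptions by Mikulincer and Shenfeld (2022), Brigati and Pedrotti (2024) and Stéphanovitch (2026).

**Averaged bounds.** The reverse SDE is a reparametrization of stochastic localization (Eldan, 2013; Montanari, 2023). Through this connection, Mikulincer and Shenfeld (2021) bound moments of the derivative of the Brownian transport map for log-concave targets. Benton et al. (2023) and Gao and Jiao (2026) control the Jacobian of the score for general data. The tangent process is a time-ordered exponential of that Jacobian, and these estimates do not give the growth rate of its mean. Our Theorem 1 uses an elementary volume argument, similar to those used for inverses of homeomorphisms (Hencl et al., 2007). Our Theorem 2 starts from Eldan's covariance equation.

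**Shocks of the score.** At small noise, the score develops Burgers shocks (Sarkar, 2026; Garnier-Brun et al., 2026), and Sarkar (2026) computes the exponential amplification on a single shock. Khanin and Sobolevski (2016) study particle motion inside shocks. Our lower bound arranges a sequence of shocks into a horseshoe in the spirit of Smale (1967). To our knowledge, neither the sharp exponent nor its discontinuity has appeared before.

## 3 THE TANGENT PROCESS OF DIFFUSION MODELS

### 3.1 The Forward Process

We use the forward process of Anonymous:

$$\mathrm d\mathbf X_s=-\frac{\beta_s}{\tau}\mathbf X_s\,\mathrm ds+\sqrt{2\beta_s}\,\mathrm d\mathbf B_s,\qquad \mathbf X_0\sim q_0,\quad s\in[0,T],$$

where $\tau>0$ and $\beta$ is continuous on $[0,T]$ and positive on $(0,T]$. The marginal $q_s$ is the law of $m_s\mathbf X_0+\sigma_sZ$, where $Z$ is standard Gaussian and

$$m_s=\exp\Big[-\int_0^s\beta_v/\tau\,\mathrm dv\Big],\qquad \sigma_s^2=\tau(1-m_s^2).$$

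The choice $\tau=1$ is the Variance Preserving process. We also allow the pure VE process $\tau=\infty$, for which $m_s=1$ and $\sigma_s^2=2\int_0^s\beta_v\,\mathrm dv$.

**Assumption 1.** *$q_0$ is supported in the closed ball of radius $R$ about the origin of $\mathbb R^d$, and $\sigma_T\ge R$.*

### 3.2 The Reverse Process

For $\eta\in[0,1]$, the reverse process is

$$\mathrm d\mathbf Y_s=\beta_{T-s}\{\mathbf Y_s/\tau+(1+\eta^2)\nabla\log q_{T-s}(\mathbf Y_s)\}\,\mathrm ds+\eta\sqrt{2\beta_{T-s}}\,\mathrm d\mathbf B_s,\qquad \mathbf Y_0\sim q_T. \tag{1}$$

By the Fokker–Planck equation, $\mathbf Y_s\sim q_{T-s}$. We stop at time $T-\delta$. The tangent process $\nabla\mathbf Y_{T-\delta}$ is the Jacobian of $\mathbf Y_0\mapsto\mathbf Y_{T-\delta}$ with the Brownian path fixed. We define

$$\rho_s=\frac{Rm_s}{\sigma_s},\qquad \Gamma=\frac{m_\delta}{m_T}\rho_T^{1+\eta^2},\qquad \mathcal T_\delta=\frac{\|\nabla\mathbf Y_{T-\delta}\|}{\Gamma}.$$

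The factor $\Gamma$ removes the dependence on the schedule. It satisfies $\Gamma\le R/\sigma_T\le1$ and has a positive limit as $\delta\to0$.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $e_1,\dots,e_d$ for the standard basis. Expectations are over $\mathbf Y_0$ and the Brownian path. The constant $C_d$ depends only on $d$.

## 4 THE POLYNOMIAL BOUND FOR THE AVERAGE TANGENT PROCESS

We first put all schedules into one normal form. Let

$$\gamma=\frac{1-\eta^2}{1+\eta^2}\in[0,1],$$

and let $\mu$ be the law of $\mathbf X_0/R$. Denote by $a(t,w)$ and $\Sigma(t,w)$ the mean and covariance of the probability measure proportional to

$$\exp\big[t^\gamma\big(\langle w,\xi\rangle-t|\xi|^2/2\big)\big]\,\mu(\mathrm d\xi). \tag{2}$$

**Lemma 1.** *Set $t=\rho_{T-s}^{1+\eta^2}$ and $W_t=t\mathbf Y_s/(Rm_{T-s})$. Then, for a Brownian motion $B$,*

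$$\mathrm dW_t=a(t,W_t)\,\mathrm dt+\sqrt{(1-\gamma)t^{-\gamma}}\,\mathrm dB_t, \tag{3}$$

*and $W_t$ has the law of $t\xi+t^{(1-\gamma)/2}Z$ with $\xi\sim\mu$. The Jacobian $J_{r,t}=\partial W_t/\partial W_r$ satisfies $\partial_tJ_{r,t}=t^\gamma\Sigma(t,W_t)J_{r,t}$. Moreover,*

$$\mathcal T_\delta=\|J_{t_0,t}\|/t\qquad\text{for }t_0=\rho_T^{1+\eta^2},\quad t=\rho_\delta^{1+\eta^2}. \tag{4}$$

In these coordinates, the flow shrinks no vector, so its norm is at most its determinant. The drift is bounded, so volumes grow at most like $t^d$. This gives our first guarantee.

**Theorem 1.** *Under Assumption 1, for all $\eta\in[0,1]$ and $\rho_\delta\ge1$,*

$$\mathbb E\,\mathcal T_\delta\le C_d\,\rho_\delta^{(1+\eta^2)(d-1)}.$$

The first moment is the highest one for which such a bound is possible.

**Proposition 1.** *Let $q_0$ be uniform on $\{\pm Re_1\}$ and $\sigma_T\ge R$. For every $\eta\in[0,1]$, there is $c>0$ such that $\mathbb E\,\mathcal T_\delta^p\ge c^p\exp[(p-1)\rho_\delta^2/8]$ for all $p>1$ and $\rho_\delta\ge1$.*

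## 5 THE BETTER BOUND FOR THE REVERSE SDE

Theorem 1 can be nearly tight only if almost all volume growth occurs in one direction. For the reverse SDE, this is impossible when $d\ge2$.

**Lemma 2.** *Under Assumption 1 with $\eta=1$, for every fixed unit vector $v$ and $t\ge1$,*

$$\mathbb E|J_{1,t}v|\le1+\sqrt{t\,\mathbb E\det J_{1,t}}.$$

When $\eta=1$, the velocity of a tangent vector is a martingale. Its expected length can therefore accelerate only if the vector turns, and turning forces expansion in the other directions. The lemma halves the exponent.

**Theorem 2.** *Under Assumption 1, for $\eta=1$ and $\rho_\delta\ge1$,*

$$\mathbb E\,\mathcal T_\delta\le C_d\,\rho_\delta^{d-1}.$$

## 6 THE SHARP EXPONENT FOR THE OTHER SAMPLERS

### 6.1 The Lower Bound

No other value of $\eta\in[0,1]$ admits such an improvement.

**Theorem 3.** *Let $d\ge2$, $\eta\in[0,1)$ and $R,\epsilon>0$. There are a distribution $q_0$ in the ball of radius $R$ and a constant $c>0$ such that*

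$$\mathbb E\,\mathcal T_\delta\ge c\,\rho_\delta^{(1+\eta^2)(d-1)-\epsilon}$$

*for every schedule with $\sigma_T\ge R$ and every $\delta$ with $\rho_\delta\ge1$. The support of $q_0$ is countable and has Minkowski dimension zero.*

Since $\rho_\delta\sim R/\sigma_\delta$ as $\delta\to0$, the three theorems give the following answer to our question.

**Corollary 1.** *Fix $d\ge2$, a radius $R$ and a schedule with $\sigma_T\ge R$. Let*

$$\Lambda(\eta)=\sup_{q_0}\ \limsup_{\delta\to0}\frac{\log\mathbb E\|\nabla\mathbf Y_{T-\delta}\|}{\log(1/\sigma_\delta)},$$

*where $q_0$ ranges over the distributions in Assumption 1. Then*

$$\Lambda(\eta)=(1+\eta^2)(d-1)\quad\text{for }0\le\eta<1,\qquad\qquad \Lambda(1)\le d-1.$$

**Remark 1.** *For $0<\eta<1$, consider the data of Theorem 3. On these same data, the expected tangent norm of the $\eta$-sampler exceeds that of both endpoints by a factor of order at least $\sigma_\delta^{-\eta^2(d-1)+\epsilon}$. The example also shows that $d$ cannot be replaced by the Minkowski dimension of the support.*

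### 6.2 The Discussion on the Construction

For atomic data at small noise, the drift in Eq. (3) is essentially the atom with the largest posterior weight. Suppose that a particle at $x=w/t$ follows an atom $\xi$, and that another atom $\xi'$ has just reached the same weight. Then $\xi'$ takes over if

$$g(x,\xi,\xi'):=\gamma\langle x-\xi,\xi'-\xi\rangle-\frac{1+\gamma}{2}|\xi'-\xi|^2>0. \tag{5}$$

This can be arranged whenever $\gamma>0$. It never holds for the reverse SDE, where $\gamma=0$.

We use two such takeovers to fold a line. First, a pair of atoms stretches the line. Second, a fine grid of atoms captures a piece of it and bends it into a staircase. Third, a new pair of atoms captures the staircase and pulls its corners alternately to the two sides. One strand becomes $M$ strands.

We then wait until the bundle is thin enough, relative to the new pair, to repeat the operation. Using the $d-1$ transverse directions in turn, we obtain $M\asymp A^{d-1}$ strands each time $t$ is multiplied by $A$. The spatial scale shrinks by a factor that is bounded independently of $A$. Taking $A$ large gives the exponent. Appendix C contains the full proof.

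## 7 CONCLUSION

In this work, we determine the worst-case growth exponent of the average tangent process for the PFODE and for every sampler with $\eta<1$. We also show that the reverse SDE is exceptional: its exponent is at most half of the limit of its neighbors' exponents.

**Future Work.** We do not determine $\Lambda(1)$ exactly. Our results concern an accurate score in fixed dimension, and the extremal data have very unequal weights. It would be interesting to find the exponent when small balls centered on the support have polynomially large mass.

## REFERENCES

Anonymous. The convergence of variance exploding diffusion models under the manifold hypothesis. Manuscript under double-blind review.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *arXiv:2308.03686*, 2023.

G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. *arXiv:2404.15205*, 2024.

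V. De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. *Trans. Mach. Learn. Res.*, 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

Y. Gao and Y. Jiao. Distribution-free regularity bounds for diffusion models. *arXiv:2612.37978*, 2026.

J. Garnier-Brun, G. Biroli, M. Mézard, and J.-P. Bouchaud. Generative diffusion in long-range correlated landscapes: Speciation cascade and the foam structure of the score. *arXiv:2611.02955*, 2026.

S. Hencl, P. Koskela, and J. Onninen. Homeomorphisms of bounded variation. *Arch. Ration. Mech. Anal.*, 186, 2007.

T. Karras, S. Laine, and T. Aila. A style-based generator architecture for generative adversarial networks. *CVPR*, 2019.

T. Karras, M. Aittala, T. Aila, and S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

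K. Khanin and A. Sobolevski. On dynamics of Lagrangian trajectories for Hamilton–Jacobi equations. *Arch. Ration. Mech. Anal.*, 219, 2016.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

D. Mikulincer and Y. Shenfeld. The Brownian transport map. *arXiv:2111.11521*, 2021.

D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *arXiv:2201.01382*, 2022.

A. Montanari. Sampling, diffusions, and stochastic localization. *arXiv:2305.10690*, 2023.

K. Sarkar. Score shocks: The Burgers equation structure of diffusion generative models. *arXiv:2604.07404*, 2026.

S. Smale. Differentiable dynamical systems. *Bull. Amer. Math. Soc.*, 73, 1967.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *arXiv:2011.13456*, 2020.

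A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. *arXiv:2604.06065*, 2026.

# APPENDIX

## A THE PROOF OF THE POLYNOMIAL BOUND

**Proof of Lemma 1.** Write $\kappa=1+\eta^2$ and $x=\mathbf Y_s/(Rm)$, with $m,\sigma,\beta,\rho$ evaluated at $T-s$. Then $x$ has the law of $\xi+Z/\rho$. Since $\rho^2=t^{1+\gamma}$, this gives the law of $W_t=tx$ and shows that Eq. (2) is the posterior of $\xi$.

Differentiating the Gaussian kernel gives $\nabla\log q_{T-s}(\mathbf Y_s)=Rm(a-x)/\sigma^2$. We also have $\mathrm d\rho/\rho=\beta\,\mathrm ds/\sigma^2$, so $\mathrm dt/t=\kappa\beta\,\mathrm ds/\sigma^2$. Thus Eq. (1) gives $x$ the drift $(a-x)\,\mathrm dt/t$ and, in each coordinate, the quadratic variation

$$\frac{2\eta^2\beta}{R^2m^2}\,\mathrm ds=\frac{2\eta^2}{\kappa\rho^2}\frac{\mathrm dt}{t}=(1-\gamma)t^{-2-\gamma}\,\mathrm dt.$$

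This proves Eq. (3). The equation for $J$ follows from $\nabla_wa=t^\gamma\Sigma$. Finally, $\nabla\mathbf Y_{T-\delta}=(m_\delta/m_T)(t_0/t)J_{t_0,t}$, which is Eq. (4). ∎

The noise is additive and the drift is smooth and Lipschitz on compact time intervals. Hence, for each noise path, Eq. (3) defines a flow of diffeomorphisms. Since $\Sigma\succeq0$, all singular values of $J_{r,t}$ are at least one. Therefore,

$$1\le\|J_{r,t}\|\le\det J_{r,t},\qquad \|J_{r,t}\|\le\|J_{r',t'}\|\quad\text{if }[r,t]\subset[r',t']. \tag{6}$$

**Lemma 3.** *Under Assumption 1, $\|J_{t_0,1}\|\le e$, and $\mathbb E\det J_{1,t}\le C_dt^d$ for $t\ge1$.*

**Proof.** The first claim follows from $\|\Sigma\|\le1$ and Grönwall's inequality.

For the second claim, fix the noise after time $1$. Since $|a|\le1$, the flow from time $1$ to time $t$ maps the ball $\{|w|\le r\}$ into a ball of radius $r+t$. The integral of its Jacobian determinant over $\{|w|\le r\}$ is therefore at most $C_d(r+t)^d$. The density of $W_1=\xi+Z$ is at most $f(|w|)$, where $f(r)=\exp[-(r-1)_+^2/2]$. Writing $f(|w|)=\int_{|w|}^\infty(-f'(r))\,\mathrm dr$, we get

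$$\mathbb E\det J_{1,t}\le C_d\int_0^\infty(-f'(r))(r+t)^d\,\mathrm dr\le C_d't^d.\qquad∎$$

**Proof of Theorem 1.** By Eq. (4), Eq. (6) and Lemma 3, $\mathbb E\mathcal T_\delta\le e\,\mathbb E\det J_{1,t}/t\le C_dt^{d-1}$, where $t=\rho_\delta^{1+\eta^2}$. ∎

**Proof of Proposition 1.** The first coordinate of Eq. (3), which we also call $W$, is a scalar equation with drift $\tanh(t^\gamma w)$. Let $\phi$ be its increasing flow map from time $1$ to $t$, and let $N_r$ be the noise accumulated on $[1,r]$.

Choose $D\ge4$ such that, with probability at least $1/2$, $|N_r|\le D/2+(r-1)/4$ for all $r\ge1$. The drift exceeds $3/4$ on $w\ge1$. On this event, the path started at $D$ therefore stays above $D/2+(r-1)/2$. Thus $\phi(D)\ge t/2$, and similarly $\phi(-D)\le-t/2$.

Let $\pi$ be the density of $W_1$ and $E=\{|W_t|\le t/2\}$. Then

$$\mathbb E[\phi'(W_1)\mathbf 1_E]=\mathbb E\int_{-t/2}^{t/2}\pi(\phi^{-1}(w))\,\mathrm dw\ge\frac t2\min_{[-D,D]}\pi.$$

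By Eq. (4) and Eq. (6), $\mathbb E[\mathcal T_\delta\mathbf 1_E]\ge c$. The law of $W_t$ gives $\mathbb P(E)\le\exp(-\rho_\delta^2/8)$. Hölder's inequality completes the proof. ∎

## B THE PROOF FOR THE REVERSE SDE

**Proof of Lemma 2.** Here $\gamma=0$. Let $\mu_t$ be the posterior (2) at $(t,W_t)$, with mean $a_t$ and covariance $\Sigma_t$. For bounded $f$, Itô's formula gives the stochastic localization identity $\mathrm d\mu_t(f)=\langle\operatorname{Cov}_{\mu_t}(f,\xi),\mathrm dB_t\rangle$. Applying it to the first and second moments yields

$$\mathrm da_t=\Sigma_t\,\mathrm dB_t,\qquad \mathrm d\Sigma_t=-\Sigma_t^2\,\mathrm dt+\mathrm d(\text{martingale}).$$

All integrands below are bounded on bounded time intervals, so all local martingales are martingales.

Let $v_t=J_{1,t}v$ and $y_t=\dot v_t=\Sigma_tv_t$. The two drift terms $\mp\Sigma_t^2v_t$ cancel, so $y_t$ is a martingale. Define

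$$n_t=\frac{v_t}{|v_t|},\qquad \lambda_t=\langle n_t,\Sigma_tn_t\rangle,\qquad N_t=\frac{\mathrm d|v_t|}{\mathrm dt}=\langle n_t,y_t\rangle=\lambda_t|v_t|,\qquad D_t=\frac{\det J_{1,t}}{|v_t|}.$$

Since $\dot n_t=\Sigma_tn_t-\lambda_tn_t$, the drift of $N_t$ is $|v_t|(|\Sigma_tn_t|^2-\lambda_t^2)$. Positivity of $\Sigma_t$ gives $|\Sigma_tn_t|^2\le\lambda_t\operatorname{tr}\Sigma_t$. Hence this drift is at most $(\operatorname{tr}\Sigma_t-\lambda_t)N_t$.

By Liouville's formula, $\dot D_t=(\operatorname{tr}\Sigma_t-\lambda_t)D_t$. It follows that $N_t/D_t$ is a nonnegative supermartingale, with initial value $\lambda_1\le1$. On the other hand,

$$N_tD_t=\lambda_t\det J_{1,t}\le\partial_t\det J_{1,t}.$$

The Cauchy–Schwarz inequality now gives

$$\mathbb E|v_t|-1=\mathbb E\int_1^tN_r\,\mathrm dr\le\Big(\mathbb E\int_1^t\frac{N_r}{D_r}\,\mathrm dr\Big)^{1/2}\Big(\mathbb E\int_1^tN_rD_r\,\mathrm dr\Big)^{1/2}\le\sqrt{t\,\mathbb E\det J_{1,t}}.\qquad∎$$

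**Proof of Theorem 2.** Use $\|J\|\le\sum_i|Je_i|$. Lemmas 2 and 3 give $\mathbb E\|J_{t_0,t}\|\le C_dt^{(d+1)/2}$. Now apply Eq. (4) with $t=\rho_\delta^2$. ∎

## C THE PROOF OF THE LOWER BOUND

Fix $d\ge2$ and $\gamma\in(0,1]$. In Sections C.1–C.3, positive constants $c,C$ depend only on $d$ and $\gamma$. We first construct the folding for a limiting dynamics, and then transfer it to Eq. (3).

### C.1 The Limiting Dynamics

Consider atoms $\xi$ with costs $V(\xi)>0$, and define

$$H_\xi(t,w)=\langle w,\xi\rangle-t|\xi|^2/2-t^{-\gamma}V(\xi).$$

An atom *leads* at $(t,w)$ if it maximizes $H_\xi(t,w)$. An *orbit* is a Lipschitz path whose velocity lies, at almost every time, in the convex hull of the leading atoms. We have

$$H_{\xi'}-H_\xi=\langle w-t\xi,\xi'-\xi\rangle-\frac t2|\xi'-\xi|^2-t^{-\gamma}(V(\xi')-V(\xi)). \tag{7}$$

Along a path with velocity $a$,

$$\frac{\mathrm d}{\mathrm dt}(H_{\xi'}-H_\xi)=\frac{|a-\xi|^2-|a-\xi'|^2}{2}+\gamma t^{-1-\gamma}(V(\xi')-V(\xi)). \tag{8}$$

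Changing the velocity from $\xi$ to $a$ adds $\langle a-\xi,\xi'-\xi\rangle$ to this rate. If $V(\xi')>V(\xi)$, the rate for fixed $a$ decreases with $t$.

The two atoms tie at $(t,tx)$ exactly when

$$V(\xi')-V(\xi)=\tfrac12t^{1+\gamma}\big(|x-\xi|^2-|x-\xi'|^2\big). \tag{9}$$

In that case, the rate (8) at time $t$ with $a=\xi$ equals $g(x,\xi,\xi')$ from Eq. (5).

The next lemma supplies a pair of atoms that splits nearby particles along a prescribed direction. Set $\lambda=\gamma/10$.

**Lemma 4.** *There is $\varphi_0\in(0,\pi/4]$, depending only on $\gamma$, with the following property. Let $x\ne G$ be points of $\mathbb R^2$. Let $v\neq0$ span a line making an angle at most $\varphi_0$ with the line spanned by $x-G$. Then there are $r>0$ with $1\le|x-G|/r\le1.11$ and an orthonormal frame $(e,f)$ such that the quantities*

$$h=\frac{r\lambda}{40},\quad Q=x-rf,\quad Q_\pm=Q\pm he,\quad u_\pm=Q_\pm-G,\quad g_\pm=g(x,G,Q_\pm),\quad \psi=\frac{u_+}{g_+}-\frac{u_-}{g_-}$$

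*satisfy:*

*(1) $|G-Q|\ge40h$, $|u_\pm|\le41h$, $\langle u_+,u_-\rangle>0$ and $g_\pm\ge8r^2\lambda^2$;*

*(2) $|x-G|^2-|x-Q_+|^2=|x-G|^2-|x-Q_-|^2\ge2r^2\lambda$;*

*(3) $\langle\psi,v\rangle=0$ and $c\le r|\psi|\le C$.*

**Proof.** First take $r=1$ and $h=\lambda/40$. For $\nu\in[0,h]$, consider

$$x=(0,1),\qquad G=(\nu,-\lambda),\qquad Q_\pm=(\pm h,0).$$

Then $1\le|x-G|\le1.11$, and

$$|u_\pm|^2\le1.01\lambda^2,\qquad \langle x-G,u_\pm\rangle\ge\lambda,\qquad \langle u_+,u_-\rangle=\lambda^2+\nu^2-h^2.$$

In particular, $g_\pm\ge\gamma\lambda-1.01\lambda^2\ge8\lambda^2$, and (1) follows. The difference in (2) is $2\lambda+\lambda^2+\nu^2-h^2\ge2\lambda$.

Expanding Eq. (5) gives $g_\pm=\bar g\pm h\nu$, where $\bar g=(g_++g_-)/2$. Therefore,

$$\psi=\frac{2h}{g_+g_-}\,(\bar g+\nu^2,\,-\nu\lambda),\qquad \langle\psi,x-G\rangle=-\frac{2h\nu}{g_+g_-}(\bar g+\nu^2+\lambda+\lambda^2).$$

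Thus $c\le|\psi|\le C$. The angle between the line $\psi^\perp$ and $x-G$ is continuous in $\nu$, zero at $\nu=0$ and positive at $\nu=h$. It therefore takes every value in some interval $[0,\varphi_0]$. Choose $\nu$ to match the given angle. A similarity, including a reflection if necessary, maps this configuration to the given $x,G$ and maps $\psi^\perp$ to the line of $v$. ∎

### C.2 The Atoms and Their Costs

We choose three small positive parameters in the order $\alpha,\omega,\varepsilon$. We identify $\mathbb R^2$ with the span of $e_1,e_2$.

**The reference path.** Set

$$t_1=20^{1/\gamma},\quad t_2=2t_1,\quad P_\pm=\pm e_1,\quad P=P_+,\quad u=\alpha(-1,1),\quad G=P+u.$$

Let $w^*$ start from $w^*(1)=(1/2,\omega)$ and have velocity $P$ on $[1,t_1]$ and $G$ on $[t_1,t_2]$. On the second interval,

$$w^*(t)=tG+p,\qquad p=(-1/2,\omega)-t_1u.$$

Let $k\in\mathbb R^2$ be a unit vector orthogonal to $p$, and define

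$$g_1=g\Big(\frac{w^*(t_1)}{t_1},P,G\Big)=\frac{\gamma\alpha(1/2+\omega)}{t_1}-(1+\gamma)\alpha^2,\qquad F_1=\mathbf I+\frac{uu^\top}{g_1},\qquad F=(\mathbf I+kk^\top)F_1.$$

As $\alpha,\omega\to0$, we have $g_1>0$, $F_1\to\mathbf I$, $p\to-e_1/2$ and $Fe_1\to e_1$. We can therefore apply Lemma 4 with $x=w^*(t_2)/t_2$ and $v=Fe_1$, and we keep its notation. Since $t_2|x-G|=|p|$, we have $t_2r\in[0.4,0.6]$ for small $\alpha,\omega$. In particular, $h$, $g_\pm$ and $|\psi|$ lie between positive constants, and $h<10^{-4}$.

Let $\Delta_1$ be the cost difference (9) that makes $P,G$ tie at $(t_1,w^*(t_1))$. Let $\Delta_2$ be the one that makes $G,Q_\pm$ tie at $(t_2,w^*(t_2))$. For small $\alpha$,

$$\Delta_1=20\big(\alpha/2+\alpha\omega-t_1\alpha^2\big)\ge5|u|,\qquad \Delta_2\ge t_2^{1+\gamma}r^2\lambda\ge320h\ge5|u_\pm|. \tag{10}$$

At $\omega=0$, the vector $F_1e_1=(1+\alpha^2/g_1,-\alpha^2/g_1)$ has negative slope, while $p$ has positive slope. Thus $\langle F_1e_1,k\rangle\ne0$. We now fix a small $\alpha$, depending only on $\gamma$, and choose the sign of $k$. For all sufficiently small $\omega$, we then have

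$$|u|\le h,\qquad |u||u_\pm|\le g_\pm/2,\qquad g_1\ge c,\qquad \langle F_1e_1,k\rangle\ge c,\qquad |\langle\psi,k\rangle|\ge c. \tag{11}$$

The last bound holds because $\psi^\perp$ makes an angle at most $\pi/4$ with $p$.

**The similarity.** Define

$$L=(t_2r/\omega)^{1/(d-1)},\qquad A=L/h,\qquad K=h^2A^{1+\gamma}.$$

All three tend to infinity as $\omega\to0$. We require $L\ge32(t_2+1)$ and $K\ge2+\Delta_1+\Delta_2$. Let $U$ be the orthogonal map with

$$Ue_1=e,\qquad Ue_i=e_{i+1}\quad(2\le i<d),\qquad Ue_d=f.$$

Set $S(\xi)=Q+hU\xi$, so that $S(P_\pm)=Q_\pm$.

**The atoms.** For an integer $M\ge1$ chosen below, let

$$G_j=G+\frac{\varepsilon j}{t_1}k\quad(0\le j\le M),\qquad \Xi_0=\{P_+,P_-,G_0,\dots,G_M\},\qquad \Xi=\bigcup_{n\ge0}S^n\Xi_0.$$

For small $\varepsilon$, every point of $\Xi_0$ is at distance at least $39h$ from $Q$. The map $S$ sends the ball $\{|\xi|\le2\}$ into itself, onto the ball of radius $2h$ about $Q$. Hence the sets $S^n\Xi_0$ are disjoint and $|\xi|\le2$ on $\Xi$. Every atom of $\Xi$ except $P_-$ has a positive first coordinate.

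Define the costs by

$$V(P_\pm)=\frac{\Delta_1+\Delta_2}{K-1}\le1,\qquad V(G_j)=V(P)+\Delta_1,\qquad V(S^n\xi)=K^nV(\xi)\quad(\xi\in\Xi_0,\ n\in\mathbb Z).$$

Then $V(Q_\pm)=V(G)+\Delta_2$, so both prescribed ties occur. For small $\varepsilon$, we also have

$$V(\xi)-V(P)\ge4|\xi-P|\qquad\text{for all }\xi\in\Xi\setminus\{P_\pm\}. \tag{12}$$

For $G_j$ and $Q_\pm$, this follows from Eq. (10). If it holds for $\xi$, then $V(S\xi)-V(Q_+)\ge4K|\xi-P|\ge4|S\xi-Q_+|$. Adding the inequality for $Q_+$ proves it for $S\xi$.

**The box.** Let $\ell_i=(1/4+i/2)/\langle F_1e_1,k\rangle$ for $0\le i\le M$. We call the hyperplane $w_1=1/2+\varepsilon\ell_i$ *level $i$*. For a constant $b\in(0,1]$, set $\mathcal B=\mathcal I\times\mathcal D$, where

$$\mathcal I=\big[\tfrac12+\varepsilon\ell_0,\ \tfrac12+\varepsilon\ell_M\big],\qquad \mathcal D=\big\{(w_2,\dots,w_d):|w_i-\omega L^{i-2}|\le\varepsilon b(L/2)^{i-2}\text{ for all }i\big\}.$$

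Since $\omega L^{d-2}=t_2r/L$, small $\omega$ and $\varepsilon$ ensure that $\mathcal I\subset(0,3/4)$ and $|w|\le2$ on $\mathcal B$.

### C.3 The Folding Lemma

**Lemma 5.** *There are constants $b,c_1>0$ such that the following holds for every sufficiently small $\omega$, for $M=\lfloor c_1L^{d-1}\rfloor$, and for every sufficiently small $\varepsilon$. Let $w$ be an orbit of $\Xi$ on $[1,A]$ with $w(1)\in\mathcal B$, and let*

$$\hat w=S^{-1}(w(A)/A)=U^\top(w(A)-AQ)/L.$$

*Then:*

*(a) $(\hat w_2,\dots,\hat w_d)$ lies in the interior of $\mathcal D$;*

*(b) if $w(1)$ is on level $i$, then $(-1)^{i+1}\operatorname{sign}\langle\psi,k\rangle\cdot\hat w_1>3/4$.*

**Proof.** Constants in $O(\cdot)$ may depend on $\omega$ and $M$, but not on $\varepsilon$ or the orbit. Constants $c,C$ remain independent of all of these.

*Step 1: the atoms that can lead.* By Eq. (7), Eq. (12) and $A^{-\gamma}K=Lh$, for $\xi\in\Xi\setminus\{P_\pm\}$ we have

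$$H_{S\xi}-H_{Q_+}\le Lh\big(3|\xi-P|-V(\xi)+V(P)\big)<0\qquad\text{if }t\le A\text{ and }|w-tQ_+|\le3L. \tag{13}$$

Every orbit under consideration satisfies $|w(t)|\le2t$. Hence

$$|w(t)-tQ_\pm|\le4(t_2+1)\le L/8\qquad\text{for }t\le t_2+1. \tag{14}$$

Also, $H_P-H_{P_-}=2w_1$ starts positive and stays positive, since all atoms except $P_-$ have a positive first coordinate.

Thus only $P$, the $G_j$ and $Q_\pm$ can lead while the condition in Eq. (13) holds, and in particular up to time $t_2+1$. These atoms lie in $\mathbb R^2$. During this time, the coordinates $w_3,\dots,w_d$ are constant and do not affect comparisons between these atoms. We suppress them until Step 6 and write

$$w(1)=w^*(1)+\varepsilon z,\qquad |z|\le CM,\quad |z_2|\le b.$$

*Step 2: monotonicity.* There is $\iota\in(0,1)$, independent of $\varepsilon$, such that the following statements hold for small $\varepsilon$.

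- (R1) Each $H_{G_j}-H_P$ increases strictly if $t\le t_1+\iota$ and the velocity is in the convex hull of $P,G_0,\dots,G_M$. It increases strictly at all times if the velocity is in $[G_0,G_M]$.
- (R2) Each $H_{Q_\pm}-H_{G_j}$ increases strictly if $t\le t_2+\iota$ and the velocity is in the convex hull of $P,G_0,\dots,G_M,Q_+,Q_-$.
- (R3) For $\xi\in\Xi_0$, each $H_{Q_\pm}-H_\xi$ increases strictly at all times if the velocity is in $[Q_-,Q_+]$.

To check (R1), first set $\varepsilon=0$. The rate (8) is at least $g_1$ for $t\le t_1$, and is at least $|u|^2/2$ for velocity $G$. For (R2) with $\varepsilon=0$ and $t\le t_2$, the rate is at least $g_\pm+\langle a-G,u_\pm\rangle\ge g_\pm/2$, by Lemma 4(1) and Eq. (11). Continuity extends these bounds to small $\varepsilon$ and $\iota$. For (R3), use $|a-\xi|\ge38h>2h\ge|a-Q_\pm|$ and $V(Q_\pm)>V(\xi)$ in Eq. (8).

*Step 3: capture by the grid.* Along $w^*$, (R1) and (R2) give $H_G<H_P$ before $t_1$ and $H_{Q_\pm}<H_G$ before $t_2$. Consider the straight path $w(1)+(t-1)P$. Along it,

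$$\max_jH_{G_j}-H_P=D(t)+\varepsilon\langle u,z\rangle+O(\varepsilon|t-t_1|+\varepsilon^2),$$

where $D$ is smooth and concave, $D(t_1)=0$ and $D'(t_1)=g_1$. The first zero is therefore

$$T_1=t_1+\varepsilon\theta_1,\qquad \theta_1=-\langle u,z\rangle/g_1+O(\varepsilon).$$

Up to $T_1$, this path is within $O(\varepsilon)$ of $w^*$, so neither $Q_+$ nor $Q_-$ leads. The orbit must coincide with this path on $[1,T_1]$.

Let $T_2>T_1$ be the first time that $Q_+$ or $Q_-$ leads. By (R1), only grid atoms lead for $T_1<t<\min(T_2,t_2+\iota)$. On this interval, write

$$w(t)=tG+p+\varepsilon\zeta(t).$$

Then $\zeta(T_1)=z-\theta_1u=F_1z+O(\varepsilon)$ and $|\dot\zeta|\le M/t_1$. In particular, $|\zeta|\le CM$. Since $p\perp k$, Eq. (7) gives

$$H_{G_j}-H_G=\frac{\varepsilon^2t}{t_1^2}\Big(jY-\frac{j^2}{2}\Big),\qquad Y(t)=\frac{t_1\langle\zeta(t),k\rangle}{t}. \tag{15}$$

*Step 4: capture by the new pair.* On the same interval,

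$$H_{Q_\pm}-\max_jH_{G_j}=D_\pm(t)+\varepsilon\langle u_\pm,\zeta(t)\rangle+O(\varepsilon^2),$$

where $D_\pm$ is smooth and concave, $D_\pm(t_2)=0$ and $D_\pm'(t_2)=g_\pm$. Hence $T_2=t_2+\varepsilon\theta_2$ with $|\theta_2|\le CM$. At $T_2$, these two differences equal

$$\varepsilon g_\pm\big(\theta_2+\langle u_\pm,\zeta(T_2)\rangle/g_\pm+O(\varepsilon)\big).$$

Both are nonpositive, and an atom of the pair leads exactly when its difference is zero. Subtracting the two brackets shows that, at $T_2$,

$$Q_-\text{ leads}\ \Rightarrow\ \langle\psi,\zeta(T_2)\rangle\le O(\varepsilon),\qquad Q_+\text{ leads}\ \Rightarrow\ \langle\psi,\zeta(T_2)\rangle\ge-O(\varepsilon). \tag{16}$$

At $T_2$, the atom $P$ is strictly behind. By (R2), the grid falls strictly behind immediately afterwards, so only $Q_\pm$ lead for a short time. As long as this remains true, (R3) prevents any atom of $\Xi_0$ from catching up. Moreover, $|w-tQ_+|\le L/8+2hA<3L$, so Eq. (13) excludes all other atoms. By continuity, only $Q_\pm$ lead on $(T_2,A]$.

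We also have $H_{Q_+}-H_{Q_-}=2h\langle w-tQ,e\rangle$. If this is nonzero at $T_2$, its absolute value increases, and the same atom leads until $A$. By Eq. (14),

$$|\hat w\mp e_1|\le1/8\qquad\text{if }Q_\pm\text{ leads at }T_2\text{ and }Q_\mp\text{ does not}. \tag{17}$$

*Step 5: alternation.* Suppose $z_1=\ell_i$, and let $y=\langle F_1z,k\rangle$. Choose the constant $b$ so that

$$b\,|\langle F_1e_2,k\rangle|\le1/8,\qquad b\,|\langle\psi,Fe_2\rangle|\le|\langle\psi,k\rangle|/16.$$

Then $|y-1/4-i/2|\le1/8$. The integer $j$ nearest to $y$ belongs to $\{0,\dots,M\}$ and satisfies

$$(-1)^{i+1}(j-y)\in[1/8,3/8].$$

Since $Y(T_1)=y+O(\varepsilon)$, Eq. (15) shows that $G_j$ is the only leading grid atom at $T_1$. While the velocity is $G_j$, we have $\dot Y=(j-Y)/t$. Thus $Y$ moves toward $j$, and the velocity remains $G_j$ until $T_2$. Using $t_2-t_1=t_1$, we obtain

$$\zeta(T_2)=F_1z+jk+O(\varepsilon)=Fz+(j-y)k+O(\varepsilon).$$

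By construction, $\langle\psi,Fe_1\rangle=0$. Therefore,

$$\langle\psi,\zeta(T_2)\rangle=z_2\langle\psi,Fe_2\rangle+(j-y)\langle\psi,k\rangle+O(\varepsilon).$$

For small $\varepsilon$, this has the sign of $(-1)^{i+1}\langle\psi,k\rangle$ and absolute value at least $|\langle\psi,k\rangle|/32$. Eq. (16) and Eq. (17) prove (b).

*Step 6: the transverse coordinates.* Let $w(1)\in\mathcal B$ be arbitrary. For $2\le i<d$, we have $\hat w_i=w_{i+1}(1)/L$, so

$$|\hat w_i-\omega L^{i-2}|\le\tfrac12\varepsilon b(L/2)^{i-2}.$$

The quantity $\langle w(t)-tQ,f\rangle$ is constant after $T_2$. Since $w^*(t_2)-t_2Q=t_2rf$, its value is

$$t_2r+\varepsilon\big\langle\theta_2(G-Q)+\zeta(T_2),\,f\big\rangle.$$

As $t_2r/L=\omega L^{d-2}$, it follows that $|\hat w_d-\omega L^{d-2}|\le C_0M\varepsilon/L$ for a constant $C_0$. With $c_1=b/(2^{d-1}C_0)$, this is at most $\frac12\varepsilon b(L/2)^{d-2}$. This proves (a). ∎

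### C.4 From the Limiting Dynamics to the Sampler

Fix $\omega$ and $\varepsilon$ as in Lemma 5. For $n\ge0$ and $\Theta\ge1$, let $a^{n,\Theta}(t,w)$ be the mean of the probability measure on $S^{-n}\Xi$ with weights proportional to $\exp[\Theta t^\gamma H_\xi(t,w)]$.

**Lemma 6.** *There are $\Theta_0\ge1$ and $\iota_0>0$ with the following property. Let $n\ge0$ and $\Theta\ge\Theta_0$. Let $N$ be continuous on $[1,A]$, with $N(1)=0$ and $\sup|N|\le\iota_0$. Then every solution of*

$$w(t)=w(1)+\int_1^ta^{n,\Theta}(s,w(s))\,\mathrm ds+N(t),\qquad w(1)\in\mathcal B,$$

*satisfies conclusions (a) and (b) of Lemma 5.*

**Proof.** Work on $\mathcal K=\{1\le t\le A,\ |w|\le3t\}$, and write $x=w/t$. The weight of $\xi$ divided by that of $P$ is $e^{-\Theta E_\xi}$, where

$$E_\xi=\tfrac12t^{1+\gamma}\big(|x-\xi|^2-|x-P|^2\big)+V(\xi)-V(P).$$

If $\xi\in S^{-j}\Xi_0$ with $j\ge1$, then $|\xi|\ge39\cdot2^{j-1}$. Indeed, this holds for $j=1$, and $|S^{-1}y|\ge(|y|-2)/h\ge2|y|$ when $|y|\ge39$. For these atoms,

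$$E_\xi\ge\tfrac12\big((|\xi|-3)^2-16\big)-1\ge|\xi|.$$

If $\xi\in S^j\Xi_0$ with $j\ge0$, then $E_\xi\ge K^jV(P)-1-8A^{1+\gamma}$.

Each set $S^j\Xi_0$ has $M+3$ points. Hence there is a finite subset of $\Xi$ outside which the posterior integral of $1+|\xi|$ tends to zero as $\Theta\to\infty$, uniformly in $n$ and on $\mathcal K$. In particular, $|a^{n,\Theta}|\le5/2$ on $\mathcal K$ for large $\Theta$. Solutions then stay in $\mathcal K$ if $\iota_0\le1/2$.

Suppose that the lemma fails. Take counterexamples with $\Theta\to\infty$ and $\sup|N|\to0$. After passing to a subsequence, either they all violate (a), or they all violate (b) on the same level. By the Arzelà–Ascoli theorem, a further subsequence converges uniformly to a Lipschitz path $w$ with $w(1)\in\mathcal B$. The drifts are bounded and converge weakly in $L^2$ to $\dot w$.

At each fixed $t$, every atom that does not lead at $(t,w(t))$ has vanishing posterior weight. Together with the tail bound, this shows that the distance from the drift to the convex hull of the leaders tends to zero. By Mazur's lemma, $\dot w(t)$ belongs to this hull for almost every $t$.

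Thus $w$ is an orbit, and Lemma 5 applies. Its conclusions are open conditions on the endpoint, so they hold for late members of the subsequence. This is a contradiction. ∎

**Proof of Theorem 3.** We have $LM\ge c_2A^d$ with $c_2$ independent of $\omega$, because $h$ is bounded below. Choose $\omega$ small enough that

$$LM\ge A^{d-\epsilon/2}, \tag{18}$$

and then fix $\varepsilon$. For a large $\Theta\ge\Theta_0$, define

$$\mu\ \propto\ \sum_{\xi\in\Xi}e^{-\Theta V(\xi)}\delta_\xi,\qquad t_*=\Theta^{1/(1+\gamma)}.$$

The weights are summable. The support consists of $\Xi$ and the fixed point of $S$. It can be covered by $O(\log(1/s))$ balls of radius $s$ as $s\to0$, so it has Minkowski dimension zero.

Let $q_0$ be the law of $R\xi/2$ for $\xi\sim\mu$. We use the change of variables of Lemma 1 with $R/2$ in place of $R$. This gives Eq. (3) for $\mu$, with initial time $t_0\le1\le t_*$, and

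$$\mathcal T_\delta=\rho_\delta^{-(1+\eta^2)}\|J_{t_0,t}\|,\qquad t=(\rho_\delta/2)^{1+\eta^2}. \tag{19}$$

*Rescaling.* For $n\ge0$, $s\in[1,A]$ and $t=t_*A^ns$, set

$$w^{(n)}(s)=s\,S^{-n}(W_t/t)=\frac{U^{-n}\big(W_t-tS^n(0)\big)}{t_*L^n}.$$

Then $w^{(n+1)}(1)=S^{-1}(w^{(n)}(A)/A)$. Since $t^{1+\gamma}h^{2n}=\Theta K^ns^{1+\gamma}$ and $V(S^n\xi)=K^nV(\xi)$, the drift of $w^{(n)}$ is $a^{n,\Theta K^n}$. Its additive noise $N_n$ has, in each coordinate, the quadratic variation

$$\frac{(1-\gamma)s^{-\gamma}}{\Theta K^n}\,\mathrm ds.$$

By Doob's inequality,

$$\sum_{n\ge0}\mathbb P\big(\sup|N_n|>\iota_0\big)\le\sum_{n\ge0}\frac{dA}{\iota_0^2\Theta K^n}\le\frac12$$

when $\Theta$ is large enough. Hence, on an event $E$ of probability at least $1/2$, Lemma 6 applies at every stage and to every starting point in $\mathcal B$. This event depends only on the noise after $t_*$, so it is independent of $W_{t_*}$.

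*Counting strands.* Call an arc a *crossing* if it lies in $\mathcal B$ and joins level $0$ to level $M$. The first hitting times of the levels give $M$ consecutive subarcs, each joining level $i$ to level $i+1$.

On $E$, consider the image of one such subarc after one stage. By (a), its transverse coordinates lie in $\mathcal D$. By (b), its first coordinate is below $-3/4$ at one endpoint and above $3/4$ at the other. Since $\mathcal I\subset(0,3/4)$, the image contains a crossing. By induction, the image of any segment $\mathcal I\times\{y\}$ with $y\in\mathcal D$ contains $M^n$ crossings after $n$ stages. Their parameter intervals have disjoint interiors.

Each crossing has length at least $|\mathcal I|$. Undoing the rescaling, the flow from $t_*$ to $t_*A^n$ multiplies the length of $t_*(\mathcal I\times\{y\})$ by at least $(LM)^n$. Integrating over $y$, the Lebesgue average of its Jacobian norm over $t_*\mathcal B$ is at least $(LM)^n$ on $E$.

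*Conclusion.* The density of $W_{t_*}$ is continuous and positive, so it is bounded below on $t_*\mathcal B$. By the independence of $E$ and Eq. (18),

$$\mathbb E\|J_{t_*,t_*A^n}\|\ge c\,(LM)^n\ge c\,A^{n(d-\epsilon/2)},$$

where $c>0$ may now depend on the whole construction, but not on $n$. Eq. (6) extends this to $\mathbb E\|J_{t_0,t}\|\ge c\,t^{d-\epsilon/2}$ for all $t\ge\max(t_0,1/4)$, after decreasing $c$. Substituting into Eq. (19) and using $1+\eta^2\le2$, we obtain

$$\mathbb E\,\mathcal T_\delta\ge c\,\rho_\delta^{(1+\eta^2)(d-1)-\epsilon}\qquad\text{for all }\rho_\delta\ge1.\qquad∎$$
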